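# A SHORT CONVERGENCE PROOF FOR WARM-STARTED STOCHASTIC APPROXIMATION ON STRONGLY CONVEX PROBLEMS WITH STREAMING INPUT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song and Shanbhag (2019) bound the expected suboptimality of a warm-started stochastic approximation (SA) scheme whose input parameter is re-estimated as data arrive. We derive both parts of their main result from one scalar recursion and one telescoping sum. The objective is strongly convex, it and its gradient are Lipschitz in the parameter, and the sampled gradients are unbiased with bounded second moment. We also state two conditions on which the original argument relies implicitly. The estimator must be nondegenerate with mean squared error $\mathscr O(1/N)$ for $N$ observations. The objective must have a quadratic upper bound at its minimizer, as a smooth objective does at an interior minimizer. A separate example shows that the result is false without the latter condition. The proof needs no estimate of the change between consecutive estimators or consecutive minimizers.

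## 1 INTRODUCTION

In simulation optimization (SO), the distributions that drive the simulator are usually fitted to data. When the data arrive in batches, each batch changes the fitted model and hence the problem being solved. Song and Shanbhag (2019) take a prescribed number of projected stochastic gradient steps after each batch, carrying over both the current solution and the step size counter. Their Proposition 1 gives a finite-time bound on the expected suboptimality under the true input model. It also gives conditions under which this bound is $\mathscr O(N_k^{-1/2})$, where $N_k$ is the sample size at epoch $k$.

Their proof follows the minimizer of the fitted problem as it moves. It uses a four-term decomposition of the error, a perturbation bound for minimizers, an induction within each epoch, and a second induction across epochs. It also needs a lemma on the increments of the maximum likelihood estimator (MLE), which they prove only for sample averages. Only the first change of epoch is written out. That step doubles the inherited error bound, so repeating it would give a factor $2^{k-1}$ where the statement has a factor $2$.

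The tools for a more direct argument are older. The $\mathscr O(1/t)$ induction for strongly convex SA is classical; see Nemirovski et al. (2009). We start it as Rakhlin et al. (2012) do, using the gradient bound to control the distance to the minimizer. Jiang and Shanbhag (2016) measure the distance to the true minimizer and absorb the parameter error by Young's inequality. Our Lemma 1 combines these ideas. In the scheme of Jiang and Shanbhag, however, every optimization step comes with one learning step, which ties the parameter error to the step counter. With batches, that link has to be established. In later work, He et al. (2024) develop re-start and warm-start schemes for multi-period SO. We have not had access to their full text, and our comparisons are with the 2019 proof.

In this paper, we observe that the sampling condition of Song and Shanbhag supplies the missing link, because it bounds the increments of $1/N_k$ and these telescope. The whole run can then be treated as one SA sequence with a fixed target. The increment lemma, the perturbation bound for minimizers, and the induction across epochs all become unnecessary, and no convergence theorem for SA is quoted.

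Section 2 describes the problem. Section 3 states the scheme and contains the entire proof. Section 4, which the proof does not use, shows that the quadratic upper bound at the minimizer cannot be dropped. Section 5 concludes.

## 2 PROBLEM STATEMENT

Let $X\subset\mathbb R^n$ be nonempty, compact, and convex, and let $\Theta\subset\mathbb R^d$ be compact. For $\theta\in\Theta$, consider

$$\text{Opt}(\theta):\qquad \min_{x\in X}\ f(x,\theta)\triangleq\mathbb E[F(x,\theta,\omega)],$$

where $F$ is the simulation output. Its minimizer, unique under the assumptions below, is denoted by $x^*(\theta)$. We seek $x^*\triangleq x^*(\theta^*)$, where $\theta^*\in\Theta$ is the unknown parameter of an i.i.d. data stream.

Epoch $k$ brings a deterministic number $n_k\ge1$ of observations, and $N_k\triangleq n_1+\dots+n_k$. Let $\hat\theta_N\in\Theta$ be the estimate from the first $N$ observations, and write $\theta_k\triangleq\hat\theta_{N_k}$ and $x_k^*\triangleq x^*(\theta_k)$. We assume that, for some constant $K$,

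$$\mathbb E\|\hat\theta_N-\theta^*\|^2\le \frac KN\quad\text{for all }N,\qquad\text{and}\qquad N\,\mathbb E\|\hat\theta_N-\theta^*\|\xrightarrow{N\to\infty}\infty. \tag{1}$$

These are standard properties of a regular MLE (Ibragimov and Has'minskii 1981, Chapter III). For a sample average with finite positive variance, they follow from the variance formula and the central limit theorem. Remark 1 checks that (1) asks for no more than the original analysis does.

## 3 ALGORITHM STATEMENT AND ANALYSIS

Section 3.1 writes the scheme with a single step counter, and Section 3.2 proves the error bounds.

### 3.1 Algorithm Statement

Epoch $k$ consists of a deterministic number $M_k\ge0$ of SA steps. Let $T_k\triangleq1+\sum_{i=1}^kM_i$, with $T_0=1$. Starting from $y_1=x_0$, set

$$y_{t+1}:=\Pi_X\Big[y_t-\frac1{\mu t}\nabla_xF(y_t,\theta_i,\omega_t)\Big]\quad\text{for }T_{i-1}\le t<T_i,\qquad x_k:=y_{T_k}. \tag{2}$$

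Here $\Pi_X$ is the Euclidean projection and $\mu$ is the strong convexity constant. The $\omega_t$ are i.i.d. and independent of the data and of $x_0$. If $M_1=0$, we take $x_0\in X$, so that $x_k$ is feasible for every $k\ge1$. This is the scheme of Song and Shanbhag with their step sizes $\gamma_{k,j}=1/\big(\mu(\sum_{i<k}M_i+j)\big)$. Its error at epoch $k$ is

$$\Delta_k\triangleq\mathbb E\big[|f(x_k,\theta^*)-f(x^*,\theta^*)|\big]=\mathbb E\big[f(x_k,\theta^*)-f(x^*,\theta^*)\big].$$

### 3.2 Analysis

The first two assumptions are those of Song and Shanbhag, in the form in which their proof uses them. The constant $L_\theta$ comes from their display (7) and appears in their Proposition 1. All constants in the assumptions are positive.

**Assumption 1** For each $\theta\in\Theta$, the function $f(\cdot,\theta)$ is continuously differentiable and $\mu$-strongly convex, with an $L$-Lipschitz gradient. For $x\in X$ and $\theta,\theta'\in\Theta$,

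$$|f(x,\theta)-f(x,\theta')|\le C_\theta\|\theta-\theta'\|,\qquad \|\nabla_xf(x,\theta)-\nabla_xf(x,\theta')\|\le L_\theta\|\theta-\theta'\|.$$

**Assumption 2** For $x\in X$ and $\theta\in\Theta$, we have $\mathbb E[\nabla_xF(x,\theta,\omega)]=\nabla_xf(x,\theta)$ and $\mathbb E\|\nabla_xF(x,\theta,\omega)\|^2\le C^2$.

The third assumption converts distances into function values.

**Assumption 3** For $\theta=\theta^*$, and almost surely for $\theta=\theta_1$,

$$f(x,\theta)-f(x^*(\theta),\theta)\le L\|x-x^*(\theta)\|^2\qquad\text{for all }x\in X.$$

This inequality follows from Assumption 1 whenever the gradient vanishes at $x^*(\theta)$, in particular when $x^*(\theta)$ is interior to $X$. Song and Shanbhag do not list it, but they use it at every $\theta_k$ to bound their "Term b", and it then holds at $\theta^*$ by passing to the limit. Section 4 shows that their proposition fails without it.

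We first bound the distance from $x_k$ to a target that stays fixed throughout the run.

**Lemma 1** Suppose Assumptions 1 and 2 hold. Fix $k\ge1$, let $\vartheta$ be either $\theta^*$ or $\theta_1$, and put $D\triangleq\max_{1\le i\le k}T_i\,\mathbb E\|\theta_i-\vartheta\|^2$. Then

$$\mathbb E\|x_k-x^*(\vartheta)\|^2\le\frac{2Q}{T_k},\qquad\text{where } Q\triangleq\frac{C^2+2L_\theta^2D}{\mu^2}.$$

*Proof.* Let $z=x^*(\vartheta)$ and $a_t=\mathbb E\|y_t-z\|^2$. For $y\in X$, strong convexity and the optimality of $z$ give

$$\nabla_xf(y,\vartheta)^T(y-z)\ge\mu\|y-z\|^2. \tag{3}$$

Since $\|\nabla_xf\|\le C$ by Jensen's inequality, every $y\in X$ satisfies $\|y-z\|^2\le C^2/\mu^2\le Q$. This settles the case $T_k=1$, and otherwise gives $a_2\le Q$.

Now let $2\le t<T_k$, and let $i\le k$ be the epoch of step $t$. By (3), Assumption 1, and the inequality $uv\le \mu u^2/4+v^2/\mu$,

$$\nabla_xf(y_t,\theta_i)^T(y_t-z)\ge\frac{3\mu}4\|y_t-z\|^2-\frac{L_\theta^2}\mu\|\theta_i-\vartheta\|^2 .$$

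The projection is nonexpansive, $\omega_t$ is independent of $(y_t,\theta_i,z)$, and $\mathbb E\|\theta_i-\vartheta\|^2\le D/T_i\le D/t$. Hence

$$a_{t+1}\le a_t-\frac2{\mu t}\,\mathbb E\big[\nabla_xf(y_t,\theta_i)^T(y_t-z)\big]+\frac{C^2}{\mu^2t^2}\le\Big(1-\frac3{2t}\Big)a_t+\frac Q{t^2}.$$

If $a_t\le2Q/t$, it follows that $a_{t+1}\le2Q(t-1)/t^2\le2Q/(t+1)$. Induction from $t=2$ gives $a_{T_k}\le 2Q/T_k$. ∎

We can now prove the main result.

**Proposition 1** Suppose (1) and Assumptions 1–3 hold. Let $\alpha>0$ and $\{M_k\}$ satisfy

$$T_k^{1+\alpha}\le\frac{N_k^2}{n_{k+1}}\qquad\text{for all }k\ge1, \tag{4}$$

and write $A_k\triangleq\sum_{i=1}^{k-1}T_i^{-\alpha}$.

(i) There is a constant $R$, independent of $\alpha$, $\{n_k\}$, and $\{M_k\}$, such that for every $k\ge1$,

$$\Delta_k\le2C_\theta\,\mathbb E\|\theta_k-\theta^*\|+2L\,\frac{\frac{C^2}{\mu^2}+\frac{L_\theta}\mu RA_k}{T_k}. \tag{5}$$

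(ii) If also $N_k^{1/2}\le T_k$ for all $k$ and $\sum_{i\ge1}T_i^{-\alpha}<\infty$, then $\Delta_k=\mathscr O(N_k^{-1/2})$.

*Proof.* By (4),

$$\frac1{N_\ell}-\frac1{N_{\ell+1}}\le\frac{n_{\ell+1}}{N_\ell^2}\le T_\ell^{-1-\alpha}.$$

Sum over $i\le\ell<k$ and multiply by $T_i$. Since $\{T_\ell\}$ is nondecreasing,

$$\frac{T_i}{N_i}\le\frac{T_k}{N_k}+A_k\qquad\text{for }1\le i\le k.$$

By (1), Lemma 1 with $\vartheta=\theta^*$ therefore has $D\le K(T_k/N_k+A_k)$. Assumption 3 then gives

$$\Delta_k\le\frac{2LC^2}{\mu^2T_k}+\frac{bA_k}{T_k}+\frac b{N_k},\qquad\text{where } b\triangleq\frac{4LL_\theta^2K}{\mu^2}. \tag{6}$$

Under the hypotheses of (ii), each term is $\mathscr O(N_k^{-1/2})$. This proves (ii).

For (i) with $k\ge2$, it remains to absorb the term $b/N_k$. By (1), there is an $\bar N$ such that $b/N\le2C_\theta\mathbb E\|\hat\theta_N-\theta^*\|$ for all $N>\bar N$. If instead $N_k\le\bar N$, then (4) and $A_k\ge T_k^{-\alpha}$ give

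$$\frac1{N_k}\le\frac{\bar N}{N_k^2}\le\bar N\,T_k^{-1-\alpha}\le\frac{\bar NA_k}{T_k}.$$

In either case, (6) implies (5) with $R=2(1+\bar N)KL_\theta/\mu$.

For $k=1$, Assumptions 1 and 3 and the inequality $f(x^*,\theta_1)\ge f(x_1^*,\theta_1)$ give

$$f(x_1,\theta^*)-f(x^*,\theta^*)\le2C_\theta\|\theta_1-\theta^*\|+L\|x_1-x_1^*\|^2.$$

Take expectations and apply Lemma 1 with $\vartheta=\theta_1$, for which $D=0$. ∎

Condition (4) and the hypotheses of (ii) are conditions (8) and (9) of Song and Shanbhag, and our part (ii) is their part (ii). Their part (i) asserts that, for some convergent nonnegative sequence $\{R_i\}$,

$$\Delta_k\le\Big(2C_\theta+\frac{C_xL}\mu\Big)\mathbb E\|\theta_k-\theta^*\|+2L\,\frac{\max\{\frac{C^2}{\mu^2},\mathbb E\|x_0-x_1^*\|^2\}+\frac{L_\theta}\mu\sum_{i=1}^{k-1}R_iT_i^{-\alpha}}{T_k}, \tag{7}$$

where $C_x$ bounds $\|\nabla_xf\|$. This follows from (5) term by term, with $R_i\equiv R$.

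**Remark 1** Both parts of (1) follow from what the original analysis takes as given about the MLE. That analysis invokes the regularity conditions of Newey and McFadden (1994), under which $\sqrt N(\hat\theta_N-\theta^*)$ has a nondegenerate normal limit (their Theorem 3.3). Thus $\liminf\sqrt N\,\mathbb E\|\hat\theta_N-\theta^*\|>0$, which gives the second part.

The original analysis also uses $\theta_k\to\theta^*$ almost surely, and its Lemma 2 asserts that $\mathbb E\|\theta_{k+1}-\theta_k\|^2=\mathscr O(n_{k+1}/N_k^2)$ for each batch sequence. If $2\le N_{k+1}/N_k\le4$ for all $k$, Minkowski's inequality and a geometric sum then give $\mathbb E\|\theta_k-\theta^*\|^2=\mathscr O(1/N_k)$. Any infinite set of sample sizes has an infinite subset contained in such a sequence: thin it until consecutive ratios are at least 2, and fill the gaps by doubling. Hence $N\,\mathbb E\|\hat\theta_N-\theta^*\|^2$ cannot diverge along a subsequence, which gives the first part. This remark only compares hypotheses; our proof does not use the increment lemma.

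**Remark 2** Under (1) and Assumptions 1–3, Lemma 1 gives $\Delta_k=\mathscr O(1/T_k)$ whenever $T_k/N_k$ is bounded, even if (4) fails. In particular, the rule $T_k=\lceil\sqrt{N_k}\rceil$ suggested by Song and Shanbhag achieves $\mathscr O(N_k^{-1/2})$ for every batch sequence.

## 4 PERFORMANCE AT A BOUNDARY OPTIMUM

We now show that Assumption 3 cannot be omitted. The objective below is taken from Rakhlin et al. (2012). The noise adapts a mechanism that Beretta et al. (2026) use for constant step sizes. When $s$ steps remain, a jump of order $s$ occurs with probability of order $s^{-2}$, and the current state tells the oracle the value of $s$.

**Proposition 2** There is an instance satisfying (1), Assumptions 1 and 2, condition (4), and the additional sampling conditions of Proposition 1(ii), for which $N_k^{1/2}\Delta_k$ is unbounded. Consequently, (7) also fails for this instance.

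*Proof.* Let $X=[0,1]$, $x_0=0$, and $f(x,\theta)=x+x^2/2$, so that $\mu=L=1$ and $x^*=0$. Take any data model satisfying (1). Let $T_k=k+8$ and $N_k=T_k^2$ for $k\ge1$, and let $\alpha=3/2$. Since $n_{k+1}=2T_k+1\le T_k^{3/2}$, all the sampling conditions hold.

Let $\omega=(\eta,U)$, where $\eta$ is uniform on $\{-2,2\}$ and $U$ is independent and uniform on $(0,1)$. For integers $m\ge1$ and $2^{m-1}\le t<2^m$, put $J_t=6\max\{m,2^m-t\}$. Define

$$w(0,\omega)=\eta,\qquad w(1/t,\omega)=\eta+J_t^{-1}-J_t\mathbf 1\{U\le J_t^{-2}\},$$

and interpolate linearly between consecutive points $1/t$. Because $J_t\to\infty$, each $w(\cdot,\omega)$ is continuous on $[0,1]$. Moreover, $\mathbb E[w]=0$, $\mathbb E[w^2]\le5$, and $w\le3$. Thus $F(x,\theta,\omega)=f(x,\theta)+\int_0^xw(v,\omega)\,dv$ has mean $f$ and satisfies Assumption 2.

In terms of $u_t=t\,y_{t+1}$, scheme (2) reads

$$u_{t+1}=\Pi_{[0,t+1]}\big[u_t-1-w(u_t/t,\omega_{t+1})\big],\qquad t\ge1.$$

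This recursion has three properties:

- No step lowers $u_t$ by more than 4.
- If $\eta=2$ and $U>1/2$, which has probability $1/4$, then $u_{t+1}\le\max\{u_t-3,0\}$.
- From 0, the process moves to 1 with probability $1/2$.

Suppose $N_k^{1/2}\Delta_k$ is bounded. Since $f(x,\theta^*)\ge x$, there is a positive integer $B$ with $\mathbb E[u_t]\le B$ for all $t$. Markov's inequality gives $\mathbb P(u_t\le2B)\ge1/2$. From any such state, $B$ downward steps and one upward step lead to 1. Hence $\mathbb P(u_t=1)\ge p\triangleq4^{-B-1}$ for all $t\ge B+2$.

Take $T=2^m$ with $m$ large. For $m\le s\le T/8$, we have $J_{T-s}=6s$. Let $E_s$ be the event that $u_{T-s}=1$ and the next step has $U\le(6s)^{-2}$, so that $\mathbb P(E_s)\ge p/(36s^2)$. On $E_s$ we have $u_{T-s+1}\ge6s-3$, and therefore all of $u_{T-s+1},\dots,u_T$ are at least $6s-3-4(s-1)=2s+1$. In particular, $T-s$ is the last visit to 1 up to time $T$, so the events $E_s$ are disjoint. It follows that

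$$B\ge\mathbb E[u_T]\ge\frac p{18}\sum_{s=m}^{2^m/8}\frac1s.$$

The right-hand side diverges as $m\to\infty$, a contradiction. Finally, (7) would imply $\Delta_k=\mathscr O(N_k^{-1/2})$ for this instance, so it fails as well. ∎

## 5 CONCLUSIONS

The sampling condition of Song and Shanbhag (2019) telescopes to a bound on the number of SA steps per observation. Given that bound, one recursion with a fixed target yields both their finite-time estimate and their $\mathscr O(N_k^{-1/2})$ rate, under (1) and Assumptions 1–3. The argument applies to any estimator satisfying (1), whatever the dependence between successive estimates. The quadratic upper bound at the minimizer, implicit in the original proof, cannot be dropped when the gradient noise is only assumed to be centered with bounded second moment.
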